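# Towards Sharper Minima: Sharpness-Aware Updates Sharpen the Shared Model in Decentralized Partial Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

DFedSalt is a decentralized personalized learning method that trains a shared body with Sharpness-Aware Minimization (SAM) and personal heads with plain SGD. The perturbation is meant to make the shared model flat. We prove that in noisy regression with deep homogeneous bodies it has the opposite effect. SAM shrinks the body to reduce curvature at fixed heads, the heads grow to restore the fit, and the net curvature increases.

Let the body have degree $L\ge2$, and let $\eta$ be the learning rate and $\rho$ the perturbation radius. From every nearly optimal start, with high probability, the loss stays nearly optimal while the Gauss–Newton trace of the shared model grows at least like $(\eta\rho t)^{2/(2L-1)}$, until it reaches order $(\rho/\eta)^2$. Both the exponent and the level are tight. The result holds for the discrete stochastic algorithm as $\rho\to0$, with any connected topology, batch size and numbers of local steps. It follows from a drift law for the head–body norm imbalance, which also covers arbitrary smooth bodies that end in a linear layer.

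## 1 Introduction

Partial personalization splits each client's model into a shared body $u$ and a personal head $v_i$ [1, 2]. Shi et al. [3] introduced a serverless version, DFedAlt, which alternates local updates of the two parts and gossips the body. Their second method, DFedSalt, uses SAM [4] for the body updates. They describe this step as a search for a flat minimum in $u$, and suggest flatness as the reason for its better accuracy. Their theorems bound gradient norms and do not identify which minimizers are selected.

**Motivation.** Consider fitting the target $1$ with the model $vu^L$. At a minimizer of the squared loss, the curvature in $u$ is $L^2v^2u^{2L-2}$. For fixed $v$ and $L\ge2$, SAM lowers it by shrinking $u$. The head never sees the perturbation and simply refits $v=u^{-L}$. The curvature is then $L^2/u^2$, which is larger than before. A wide network has many other directions in which to flatten, and gradient noise also affects the norms of its layers. This leads us to ask:

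> *When the heads keep adapting, does SAM on the shared model make the shared model flatter?*

**Contributions.** For a broad class of networks we show that it makes the shared model sharper, and we determine how fast and how far.

- We prove a *drift law* for the head–body imbalance under the actual decentralized iteration (Theorem 1).
- We prove *sharpening from every nearly optimal start*, at a polynomial rate and up to an explicit level. This level increases with the radius, the batch size and the number of clients (Theorem 2).
- We prove *matching upper bounds* for the rate and the level (Theorem 3).
- We trace the effect to the mismatch between the points at which the two parts evaluate their gradients. In the scalar model we show that it persists at every fixed radius (Section 5).

## 2 Related Work

**Implicit Bias of SAM.** Near a manifold of minimizers, SAM with small steps and radius decreases the top eigenvalue or the trace of the Hessian, depending on the batch size [5, 6]. A recent stability analysis gives a curvature bound that improves as $\rho$ grows [7]. Negative results include non-convergence at a fixed radius [8] and a constructed convex instance on which SAM ends at a sharp minimum [9]. Mueller et al. [10] study perturbations of only some parameters empirically. In their method, all parameters are still updated with the perturbed gradient.

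**Symmetry and Norm Dynamics.** Gradient flow conserves differences of squared layer norms in homogeneous networks [11], and finite steps break these laws [12]. Gradient noise drives them to a noise equilibrium, which can be sharper or flatter than the starting point [13]. Li, Zhang and He [14] use such a quantity to analyze SAM, and show that SAM promotes balance in two-factor models as $\eta\to0$. Cao et al. [15] extend this to tensorized models.

**SAM in Federated Learning.** Under heterogeneous data, locally flat models need not be flat for the global loss [16, 17]. Our effect occurs even with identical clients, and it raises both local and global curvature.

The closest works are [13, 14]. We borrow their idea of tracking a broken conservation law, and the term $N$ below is a federated form of the noise drift in [13]. In those works the drift has a restoring direction. Here the drift caused by the perturbation has a single sign, and we show that it forces curvature to grow on a whole class of networks.

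## 3 Methodology

### 3.1 Problem Setup

There are $m$ clients. Their gossip matrix $\mathbf W$ is symmetric and doubly stochastic, with $\lambda=\|\mathbf W-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$. Client $i$ draws $x\sim\mu_i$, observes $y=f_i^*(x)+\xi$, and predicts
$$f_i(x)=v_i^\top\phi(u;x),\qquad v_i\in\mathbb R^k .$$
Write $V=(v_1,\dots,v_m)$, $z=(u,V)$ and $e_i=f_i-f_i^*$, and let $\operatorname{avg}$ denote an arithmetic mean. The losses and the excess loss are
$$F_i=\tfrac12\mathbb E(f_i-y)^2,\qquad F=\operatorname{avg}_iF_i,\qquad \mathcal E=\tfrac12\operatorname{avg}_i\|e_i\|_{L^2(\mu_i)}^2 .$$

**Definition 1 (Sharpness of the shared model).** Let $S_i=(\mathbb E\|\nabla_uf_i(x)\|^2)^{1/2}$ and $S=\max_iS_i$.

Thus $S_i^2$ is the trace of the Gauss–Newton part of $\nabla^2_{uu}F_i$. It is the full trace when $e_i=0$.

### 3.2 DFedAlt and DFedSalt Algorithms

Fix $K_u,K_v,B\ge1$ and $\beta>0$. All clients start with the same body. Each local step uses a fresh minibatch of size $B$, whose loss we denote by $\hat F_i$. In round $t$, client $i$ does the following [3].

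1. It takes $K_v$ steps $v\leftarrow v-\beta\eta\,g_v$, where $g_v=\nabla_v\hat F_i(u_i^t,v)$, and obtains $v_i^{t+1}$.
2. It takes $K_u$ steps $u\leftarrow u-\eta\tilde g$, where
$$g=\nabla_u\hat F_i(u,v_i^{t+1}),\qquad \epsilon=\rho g/\|g\|,\qquad \tilde g=\nabla_u\hat F_i(u+\epsilon,v_i^{t+1}).$$
3. It averages the resulting bodies with the weights in row $i$ of $\mathbf W$, and obtains $u_i^{t+1}$.

Quotients by $\|g\|$ are set to zero when $g=0$. DFedAlt is the case $\rho=0$. We put $\bar u^t=\operatorname{avg}_iu_i^t$ and $z_t=(\bar u^t,V^t)$, and abbreviate $S(z_t)$ to $S^t$, and similarly for other functions of $z$.

## 4 Theoretical Analysis

We first state the assumptions. All proofs are in the appendix.

**Assumption 1 (Smoothness and Homogeneity).** On bounded sets of $u$, both $\phi$ and $\nabla_u\phi$ are bounded and Lipschitz in $u$, uniformly in $x$. The body splits as $u=(\theta,w)$, with $\theta$ possibly empty. For some $L\ge1$ and all $c>0$, we have $\phi(\theta,cw;x)=c^L\phi(\theta,w;x)$.

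**Assumption 2 (Noisy Regression).** For some $u^*$ and $v_i^*$, the targets are $f_i^*=v_i^{*\top}\phi(u^*;\cdot)$, and each is nonzero in $L^2(\mu_i)$. The noise $\xi$ is independent of $x$ and bounded, with a symmetric density and variance $\sigma^2$.

**Assumption 3 (Deep Homogeneous Body).** The body is $u=w=(A_1,\dots,A_H)$, with
$$a_0=x,\qquad a_l=\psi_l(A_la_{l-1}),\qquad \phi=a_H .$$
Each $\psi_l(s)$ is $s^{p_l}$ with an integer $p_l\ge1$, or $\max(s,0)^{p_l}$ with an integer $p_l\ge2$. The degree $L=L_H$, where $L_0=0$ and $L_l=p_l(L_{l-1}+1)$, is at least $2$. Inputs are bounded, and have finite support unless all activations are polynomials. Finally, one of the following holds:

- (a) the last layer of the body is linear, that is, $p_H=1$;
- (b) the $\mu_i$ coincide, and the targets span a space of dimension $k$.

Case (a) includes linear bodies of every width and every depth $H\ge2$, as well as squared-ReLU networks with a final embedding layer. Case (b) is a task diversity condition of the kind used in [1].

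**About the Challenges of the Analysis.** We track the *imbalance*
$$Q(z)=\frac{L}{\beta K_v}\operatorname{avg}_i\|v_i\|^2-\frac{\|w\|^2}{K_u}.$$
It moves by order $\eta$ per round, but its drift is only of order $\eta(\eta+\rho)$. Standard bounds for local steps and gossip give errors of order $\eta^2$, so these errors must be shown to cancel. The minimizers also need not form a manifold, and the iterates are not assumed to be bounded.

For a minibatch of client $i$, let $g^\circ=-\frac1B\sum_j\xi_j\nabla_uf_i(x_j)$ be the part of the gradient due to label noise. Define
$$P_i=\mathbb E\Big[(L-1)\|g^\circ\|+\frac{\|g^\circ_\theta\|^2}{\|g^\circ\|}\Big],\qquad P=\operatorname{avg}_iP_i\ \ge0,$$
$$N=\frac{\sigma^2}{B}\operatorname{avg}_i\mathbb E_{\mu_i}\Big[\frac{\|\nabla_wf_i\|^2}{m}-L\beta\|\phi\|^2\Big],\qquad D=2\eta\rho P-\eta^2N .$$

**Theorem 1 (Drift Law).** *Let Assumptions 1–2 hold. Fix $R,\delta,\bar\tau>0$ such that no critical point of $F$ with $\|z\|\le R$ has $0<\mathcal E\le\delta$. Fix $z_0$ with $\|z_0\|\le R$ and $\mathcal E^0\le\delta/2$. Put $h=\eta(\eta+\rho)$, and let $n$ be the first $t$ such that $\|z_t\|>R$, or $\mathcal E^t>\delta$, or $t\ge\bar\tau/h$.*

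*As $\eta,\rho\to0$ at any relative rate, with $\rho=0$ allowed, we have $\Pr(\mathcal E^n>\delta)\to0$ and*
$$\max_{t\le n}\Big|Q^t-Q^0-\sum_{s<t}D^s-Z_t\Big|\to0\quad\text{in probability}.\tag{1}$$
*Here $Z_t=\eta\sum_{s<t}\zeta_s$, where the $\zeta_s$ are i.i.d., symmetric, and bounded by $\bar\zeta=4L\|\xi\|_\infty\max_i\|f_i^*\|_\infty$.*

**Corollary 1 (Escape from Bounded Sets).** *Suppose also that $P>0$ on $\{\|z\|\le R,\ \mathcal E\le\delta\}$, and let $\rho\to0$ and $\eta/\rho\to0$. With probability tending to one, DFedSalt leaves the ball $\|z\|\le R$ within $O(1/(\eta\rho))$ rounds while keeping $\mathcal E\le\delta$.*

**Remark 1.** For real-analytic $F$, the condition on critical points holds for small $\delta$, by Łojasiewicz's gradient inequality and compactness. For small $\delta$, positivity of $P$ is automatic when $L\ge2$. When $L=1$, it holds if some $\nabla_\theta f_i$ is nonzero at each global minimizer in the ball. The corollary therefore applies to smooth bodies with attention or normalization layers, provided they end in a linear layer or a learned gain.

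Under Assumption 3, the functions $\phi_j(u;\cdot)$, over all $j$ and $u$, span a finite-dimensional space on each client. Choose $\Lambda$ such that $\|\cdot\|_{L^\infty(\mu_i)}\le\Lambda\|\cdot\|_{L^2(\mu_i)}$ on these spaces. Set
$$S_*=\frac{(L-1)\,m\sqrt B}{\sigma}\cdot\frac{\rho}{\eta},\qquad \gamma=\Big(3+\frac{\Lambda^2\|\xi\|_\infty^2}{B\sigma^2}\Big)^{-1/2}.$$

**Theorem 2 (DFedSalt Sharpens the Shared Model).** *Let Assumptions 1–3 hold and fix $R_0$. There are $\delta_0,c,C>0$, independent of $\mathbf W$, with the following property. Fix $M\ge1$, $\delta\in(0,\delta_0]$ and any $z_0$ with $\|z_0\|\le R_0$ and $\mathcal E^0\le\delta/2$. Let $T_M$ be the first round with $S^t\ge M$.*

*Let $\rho\to0$, with $\eta$ chosen in any way such that $M\le\gamma S_*$. Then, with probability at least $1-e^{-c\rho/\eta}-o(1)$,*
$$T_M\le\frac{CM^{2L-1}}{\eta\rho},$$
*and for all $t\le T_M$,*
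$$\mathcal E^t\le\delta,\qquad S^t\ge c\,(\eta\rho t)^{1/(2L-1)} .$$

**Remark 2.** The result transfers to the Hessian wherever it exists. Up to time $T_M$ the iterates lie in a ball whose radius does not depend on $\delta$, so $\operatorname{tr}\nabla^2_{uu}F_i=S_i^2+O_M(\sqrt\delta)$. Start at any global minimizer and take $\delta$ small. At time $T_M$, this trace exceeds $M^2-1$ for some client, and $\operatorname{tr}\nabla^2_{uu}F\ge M^2/m-1$.

**Remark 3.** The theorem covers the schedule $\eta=\alpha/\sqrt T$, $\rho=\alpha'/\sqrt T$ analyzed in [3]. For any $\alpha$ and $M$, if $\alpha'$ and then $T$ are large enough, the run reaches sharpness $M$ within its $T$ rounds with high probability. This is compatible with a bound on gradient norms, but it rules out flattening as a general explanation of the method.

For the converse we use the *scalar instance*: $x=1$, $\phi(u)=u^L$ with an integer $L\ge2$, all $f_i^*=1$, and initial point $u=v_i=1$. It satisfies Assumption 3(b).

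**Theorem 3 (Tightness).** *In the scalar instance, fix a sufficiently large ratio $\kappa=\rho/\eta$ and let $\eta\to0$. With probability at least $1-4e^{-c\kappa}-o(1)$,*
$$S^t\le\min\big\{C(1+\eta\rho t)^{1/(2L-1)},\ 3S_*\big\}\qquad\text{whenever }\eta\rho t\le\kappa^{4L},$$
*where $c,C>0$ do not depend on $\kappa$.*

**Remark 4.** This horizon is far beyond the time $\eta\rho t\asymp\kappa^{2L-1}$ needed to reach $\gamma S_*$. For large batches $\gamma\ge1/2$, so the level in Theorem 2 is optimal within a factor of $6$. The factor $m$ has a simple source. In (1), only the gradient noise of the averaged body opposes the drift, and collaboration divides its variance by $m$.

## 5 Ablation Study

We now vary the ingredients of the method analytically.

**Removing the perturbation.**

**Proposition 1.** *Under Assumptions 1–3, start DFedAlt at a global minimizer and let $\eta\to0$. If $T=o(\eta^{-3/2})$, then $\max_{t\le T}\|z_t-z_0\|\to0$ in probability.*

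When $\eta=o(\rho^2)$, this covers the horizon of Theorem 2. Over the same rounds, DFedAlt keeps its initial sharpness while DFedSalt reaches any prescribed $M$.

**Perturbing the heads too.** Theorems 1–3 remain true if each head step uses its own SAM perturbation of radius $\rho$ (Appendix A.5). Applying SAM separately to both parts does not remove the effect.

**Evaluating both gradients at one point.** Suppose the head gradient $\tilde g_v$ were also taken at $(u+\epsilon,v)$, on the same minibatch. Euler's identity would give
$$\langle w,\tilde g_w\rangle-L\langle v,\tilde g_v\rangle=-\langle\epsilon_w,\tilde g_w\rangle=-\rho\frac{\|g_w\|^2}{\|g\|}+O(\rho^2).$$
The left side drives $Q$, and its leading term is now nonpositive. The positive drift of DFedSalt therefore comes from evaluating the two gradients at different points.

**Keeping the radius fixed.** In the scalar instance, replacing the updates by their expectations at a common point $u,v>0$ gives the mean flow
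$$\dot u=-K_uLv\,\mathbb E\big[(v(u+\rho s)^L-Y)(u+\rho s)^{L-1}\big],\qquad \dot v=\beta K_v(1-vu^L)u^L .$$
Here $Y$ is the mean label of a minibatch and $s=\operatorname{sign}(vu^L-Y)$.

**Proposition 2.** *For every $\rho>0$, each maximal solution in $\{u,v>0\}$ that starts at a minimizer has $\inf u=0$. Hence either its sharpness is unbounded, or its prediction $vu^L$ has infimum zero.*

## 6 Conclusion

With freely adapting heads, SAM on a deep homogeneous body moves scale from the body to the heads. The shared model then sharpens at least at rate $(\eta\rho t)^{1/(2L-1)}$ up to a level proportional to $\rho/\eta$, and neither bound can be improved in general.

**Limitations.** Theorems 1–3 are asymptotic in the step size and radius, and start from consensus near the optimal loss. They do not cover momentum, weight decay or the nonsmooth ReLU. Symmetric noise removes a term in Lemma 3 that can survive under cross-entropy, so the results do not directly apply to the classification experiments of [3].

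**Broader Impacts.** Sharpness depends on the parametrization [18], and our results make no claim about test accuracy. They show that an accuracy gain from SAM on the shared model is not, by itself, evidence of a flatter shared model.

---

# Supplementary Material

## A Proof of Theoretical Analysis

### A.1 Preliminary Lemmas

Lemmas 1–3 are in the setting of Theorem 1, with $\eta$ and $\rho$ small. Their constants may depend on everything except $\eta,\rho,t$.

Let $\mathbb E_t$ denote expectation given the history before round $t$, and let $\Delta$ denote the change over that round. A *modulus* is a bounded nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. Put $\iota_t=\sqrt{\mathcal E^t}+\eta+\rho$, and write $o_t$ for any quantity bounded in absolute value by $\omega(\iota_t)$ for a fixed modulus $\omega$.

**Lemma 1 (Local updates and model shift).** *For $t<n$, all local iterates of client $i$ in round $t$ are within $O(\eta)$ of $(\bar u^t,v_i^t)$, and $\Delta z=O(\eta)$.*

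*Proof.* Let $\Gamma$ bound all minibatch gradients at points $(u,v)$ of norm at most $R+2$. Put $b_t^2=\sum_i\|u_i^t-\bar u^t\|^2$, so that $b_0=0$. Suppose $b_t\le\sqrt mK_u\Gamma\eta/(1-\lambda)$. Step by step, all points used in round $t$ then have norm at most $R+2$, and each local step has length $O(\eta)$. Gossip preserves the mean and gives $b_{t+1}\le\lambda(b_t+\sqrt mK_u\Gamma\eta)$, which closes the induction. ∎

**Lemma 2 (The loss stays small).** *We have $\Pr(\mathcal E^n>\delta)\to0$ and $h\,\mathbb E\sum_{t<n}|o_t|\to0$.*

*Proof.* By Lemma 1, for $t<n$,
$$\mathbb E_t\Delta\bar u=-\eta K_u\nabla_uF(z_t)+O(h),\qquad \mathbb E_t\Delta v_i=-\beta\eta K_vm\nabla_{v_i}F(z_t)+O(h).$$
Since $F=\mathcal E+\sigma^2/2$ has a locally Lipschitz gradient,
$$\mathbb E_t\Delta\mathcal E\le-c\eta\|\nabla F(z_t)\|^2+Ch,\qquad|\Delta\mathcal E|\le C\eta.\tag{2}$$
For each $\delta'>0$, compactness bounds $\|\nabla F\|$ away from zero on $\{\|z\|\le R,\ \delta'\le\mathcal E\le\delta\}$.

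Let $X_t=(\mathcal E^t-\delta/2)_+$. When $X_t>0$, (2) gives $\mathbb E_t\Delta\mathcal E\le-c'\eta$. Taylor's formula for $s\mapsto(s_+)^3$ then yields, for all $t<n$,
$$\mathbb E_tX_{t+1}^3-X_t^3\le-3c'\eta X_t^2+C\eta^2X_t+C\eta^3\le C'\eta^3 .$$
We have $X_0=0$ and $n\le\bar\tau/\eta^2+1$. Hence $\mathbb EX_n^3=O(\eta)$, which proves the first claim.

Summing (2) gives $\mathbb E\sum_{t<n}\|\nabla F(z_t)\|^2=O(1/\eta)$. So the expected number of rounds $t<n$ with $\mathcal E^t\ge\delta'$ is $O_{\delta'}(1/\eta)=o(1/h)$. Therefore
$$\limsup\ h\,\mathbb E\sum_{t<n}\omega(\iota_t)\le\bar\tau\,\omega(2\sqrt{\delta'}).$$
Let $\delta'\to0$. ∎

**Lemma 3 (One perturbed step).** *Let $\Psi_i(u,v)=\mathbb E[e_if_i]$. There is a modulus $\omega$ such that, at every point $(u,v)$ of a given bounded set,*
$$\mathbb E\langle v,g_v\rangle=\Psi_i,\qquad\big|\mathbb E\langle w,\tilde g_w\rangle-L\Psi_i-\rho P_i\big|\le\rho\,\omega(\|e_i\|_2+\rho).$$

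*Proof.* The first identity holds because the prediction is linear in $v$. For the second, consider one sample with prediction $f$ and residual $r=f-y$. Euler's identity at $u+\epsilon$ gives
$$\begin{aligned}\langle w,\nabla_wf(u+\epsilon)\rangle&=Lf(u+\epsilon)-\langle\epsilon_w,\nabla_wf(u+\epsilon)\rangle\\&=Lf+L\langle\nabla_uf,\epsilon\rangle-\langle\nabla_wf,\epsilon_w\rangle+O(\rho^2).\end{aligned}$$
Multiply by $f(u+\epsilon)-y=r+\langle\nabla_uf,\epsilon\rangle+O(\rho^2)$ and average over the minibatch. This gives
$$\langle w,\tilde g_w\rangle=L\operatorname{avg}(rf)+\rho\,\Pi(g)+L\langle q,\epsilon\rangle+O(\rho^2),\tag{3}$$
where $q=\operatorname{avg}(f\nabla_uf)$ and
$$\Pi(g)=L\|g\|-\frac{\|g_w\|^2}{\|g\|}=(L-1)\|g\|+\frac{\|g_\theta\|^2}{\|g\|}.$$

The first term in (3) has mean $L\Psi_i$. The function $\Pi$ is Lipschitz, and $g-g^\circ=\operatorname{avg}(e_i\nabla_uf)$. Hence $\mathbb E\Pi(g)=P_i+O(\|e_i\|_2)$.

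It remains to bound $\mathbb E\langle q,\epsilon\rangle$. Given the inputs, $\langle q,\epsilon\rangle$ is an odd function of the residual vector and has size $O(\rho)$. It would have mean zero if the residuals were $(-\xi_j)_j$. They are in fact $(e_i(x_j)-\xi_j)_j$. The two laws are at $L^1$ distance at most $\sum_j\operatorname{tv}(e_i(x_j))$, where $\operatorname{tv}(s)$ is the $L^1$ distance between the noise density and its shift by $s$.

Translation is continuous in $L^1$ and $\operatorname{tv}\le2$. So for every $\varepsilon>0$ there is $C_\varepsilon$ with $\operatorname{tv}(s)\le\varepsilon+C_\varepsilon s^2$. Thus $\mathbb E\operatorname{tv}(e_i(x))$ is bounded by a modulus of $\|e_i\|_2$. ∎

The next two lemmas use Assumption 3. Their constants do not depend on a bounding ball.

**Lemma 4 (Imbalance forces sharpness).** *There are $\delta_0,c>0$ such that $F$ has no critical point with $0<\mathcal E\le\delta_0$, and*
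$$\mathcal E\le\delta_0\quad\Longrightarrow\quad S\ge c\max\{\|u\|^{-1},\ \|V\|^{1/L}\}.$$

*Proof.* The function $F$ is $C^1$ and semialgebraic, and every such function has finitely many critical values [19]. This gives the first claim.

Euler's identity gives $L\|f_i\|_2\le\|u\|S$. For small $\delta_0$ we have $\|f_i\|_2\ge\|f_i^*\|_2/2$, so $S\ge c/\|u\|$.

The error $e_i$ and all partial derivatives of $f_i$ lie in the finite-dimensional space defining $\Lambda$. So, outside a $\mu_i$-null set,
$$\|\nabla_uf_i(x)\|\le\Lambda S,\qquad|e_i(x)|\le\Lambda\sqrt{2m\delta_0}.$$
Choose $c_0>0$ so small that each set $\mathcal X_i=\{|f_i^*|\ge2c_0\}$ has positive $\mu_i$-measure. On $\mathcal X_i$ we have $\|x\|\ge c$, because $f_i^*$ is continuous and vanishes at $0$. For small $\delta_0$ we also have $|f_i|\ge c_0$ there.

Fix $x\in\mathcal X_i$ outside the null set. Let $s_l=A_la_{l-1}$ and $d_l=\partial f_i/\partial s_l$. As a function of $s_l$, the prediction is positively homogeneous of degree at least one. Also $|s_{l,j}|=|a_{l,j}|^{1/p_l}$ whenever $d_{l,j}\ne0$. Therefore
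$$c_0\le|\langle d_l,s_l\rangle|\le C\|d_l\|\|a_l\|^{1/p_l},\qquad\|d_l\|\|a_{l-1}\|=\|\nabla_{A_l}f_i\|\le\Lambda S .$$
These imply $\|a_l\|\ge c(\|a_{l-1}\|/S)^{p_l}$. By induction,
$$\|a_{H-1}\|\ge cS^{-L_{H-1}}\quad\text{a.e. on }\mathcal X_i.\tag{4}$$
The gradient with respect to row $j$ of $A_H$ gives, for $\mu_i$-almost every $x$,
$$|v_{ij}|\,|\psi_H'(s_{H,j})|\,\|a_{H-1}\|\le\Lambda S.\tag{5}$$

In case (a), $\psi_H'=1$, so (4) and (5) give $|v_{ij}|\le CS^L$.

In case (b) we may assume $p=p_H\ge2$, so that $|\psi_H'(s_{H,j})|=p|\phi_j|^{1-1/p}$. Put $\mathcal X=\bigcup_i\mathcal X_i$ and $\nu_j=\max_i|v_{ij}|$. Combining (4) and (5) and raising to the power $p$ gives
$$\nu_j\,(\nu_j|\phi_j(x)|)^{p-1}\le CS^L\quad\text{a.e. on }\mathcal X.\tag{6}$$
As $c_0\downarrow0$, the Gram matrix of the targets restricted to $\mathcal X$ tends to their full Gram matrix. So we may choose $c_0$ such that the restrictions still span dimension $k$. Then every subspace of $L^2(\mathcal X)$ of dimension less than $k$ is at distance at least a fixed $c'>0$ from some target.

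Apply this to the span of $\{\phi_{j'}:j'\ne j\}$. For some $i$ we get $\|v_{ij}\phi_j-e_i\|_{L^2(\mathcal X)}\ge c'$. For small $\delta_0$, it follows that $\nu_j|\phi_j|\ge c'/2$ on a subset of $\mathcal X$ of positive measure. Now (6) gives $\nu_j\le CS^L$. ∎

**Lemma 5 (Size of the drift).** *Let $D_v=\eta^2L\beta\sigma^2B^{-1}\operatorname{avg}_i\mathbb E_{\mu_i}\|\phi\|^2\ge0$. Then*
$$\operatorname{avg}_iS_i(2\gamma S_*-S_i)\ \le\ \frac{mB}{\eta^2\sigma^2}(D-D_v)\ \le\ \operatorname{avg}_iS_i(2S_*-S_i).$$
*In particular, $S\le\gamma S_*$ implies $D\ge c_1\eta\rho S$, where $c_1=(L-1)\gamma\sigma/(m\sqrt B)$.*

*Proof.* The vector $g^\circ$ is the mean of $B$ independent centered copies of $G=-\xi\nabla_uf_i(x)$. We have $\mathbb E\|G\|^2=\sigma^2S_i^2$ and $\|G\|\le\|\xi\|_\infty\Lambda S_i$. Hence $\mathbb E\|g^\circ\|^2=\sigma^2S_i^2/B$, and
$$\mathbb E\|g^\circ\|^4\le B^{-3}\mathbb E\|G\|^4+3B^{-2}(\mathbb E\|G\|^2)^2\le\gamma^{-2}(\mathbb E\|g^\circ\|^2)^2 .$$
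Hölder's inequality $\mathbb EX^2\le(\mathbb EX)^{2/3}(\mathbb EX^4)^{1/3}$ and Jensen's inequality now give
$$\gamma\sigma S_i/\sqrt B\le\mathbb E\|g^\circ\|\le\sigma S_i/\sqrt B .$$
Substitute these bounds into $P_i=(L-1)\mathbb E\|g^\circ\|$ and the definition of $D$. The last claim uses $\operatorname{avg}_iS_i\ge S/m$. ∎

### A.2 Proof of the Drift Law

**Proof Outline.** For $t<n$, expanding the squares gives
$$\Delta Q=2\eta\Big[\operatorname{avg}\langle\bar w^t,\tilde g_w\rangle-L\operatorname{avg}\langle v_i^t,g_v\rangle\Big]+\frac{L}{\beta K_v}\operatorname{avg}_i\|\Delta v_i\|^2-\frac{\|\Delta\bar w\|^2}{K_u}.\tag{7}$$
The first two averages run over clients and their local steps. We compute the conditional mean of each term and then identify the fluctuation.

By Lemma 1, each local gradient has mean $O(\iota_t)$ given everything that precedes its minibatch. Hence every local iterate $(u',v')$ of client $i$ satisfies
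$$\mathbb E_t\big[(u',v')-(u_i^t,v_i^t)\big]=O(\eta\iota_t).$$
The displacement itself is $O(\eta)$, and $\nabla\Psi_i$ is locally Lipschitz. So
$$\mathbb E_t\Psi_i(u',v')=\Psi_i(u_i^t,v_i^t)+O(\eta\iota_t).\tag{8}$$

**Analysis of the $u$-Step.** Consider a body step at $(u',v')$. The vector $\bar w^t-w'$ has size $O(\eta)$ and is determined before the minibatch is drawn. Therefore $\mathbb E_t\langle\bar w^t-w',\tilde g_w\rangle=O(\eta\iota_t)$. Lemma 3, (8) and the local Lipschitz continuity of $P_i$ give
$$\mathbb E_t\langle\bar w^t,\tilde g_w\rangle=L\Psi_i(u_i^t,v_i^t)+\rho P_i(z_t)+(\eta+\rho)o_t .$$

**Analysis of the $v$-Step.** In the same way,
$$\mathbb E_t\langle v_i^t,g_v\rangle=\Psi_i(u_i^t,v_i^t)+O(\eta\iota_t).$$
Both steps are expanded at the client's own point $(u_i^t,v_i^t)$, so the $\Psi_i$ terms cancel in (7) exactly. The first term of (7) thus has conditional mean $2\eta\rho P^t+h\,o_t$.

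**Analysis of the Quadratic Terms.** Each local gradient differs by $O(\iota_t)$, in conditional $L^2$ norm, from the label-noise gradient at $z_t$ on the same minibatch. The latter is $g^\circ$ for the body and $-\operatorname{avg}(\xi\phi)$ for the head. Given the history before round $t$, these label-noise gradients are independent and centered. Hence
$$\mathbb E_t\|\Delta\bar w\|^2=\frac{\eta^2K_u\sigma^2}{mB}\operatorname{avg}_i\mathbb E\|\nabla_wf_i\|^2+O(\eta^2\iota_t),$$
$$\mathbb E_t\|\Delta v_i\|^2=\frac{\beta^2\eta^2K_v\sigma^2}{B}\mathbb E_{\mu_i}\|\phi\|^2+O(\eta^2\iota_t).$$
Altogether, $\mathbb E_t\Delta Q=D^t+h\,o_t$.

**Obtaining the Final Estimate.** Define
$$\zeta_t=2L\big[\operatorname{avg}_{\rm head}\xi f_i^*(x)-\operatorname{avg}_{\rm body}\xi f_i^*(x)\big],$$
where the averages run over all samples in the head steps and in the body steps of round $t$. These variables are i.i.d., symmetric and bounded by $\bar\zeta$.

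For each sample, $rf=-\xi f_i^*(x)+O(|e_i(x)|+\eta)$, with $e_i$ evaluated at $z_t$. By (3) and (7), the remainder $J_t=\Delta Q-\eta\zeta_t$ satisfies
$$\mathbb E_tJ_t=D^t+h\,o_t,\qquad\mathbb E_tJ_t^2=O(\eta^2\iota_t^2)=h\,o_t .$$
By Lemma 2, the absolute errors in the conditional means sum to $o(1)$ in $L^1$. By Lemma 2 and Doob's inequality, the maximum absolute value of the martingale $\sum_{s<t\wedge n}(J_s-\mathbb E_sJ_s)$ tends to zero in $L^2$. This proves (1), and with Lemma 2 it proves Theorem 1. ∎

**Proof of Corollary 1.** Let $p>0$ be the minimum of $P$ on the given compact set. Choose $\bar\tau$ such that $p\bar\tau$ exceeds the oscillation of $Q$ on the ball. Since $\eta^2/h\to0$, both $\eta^2\sum_{t<n}N^t$ and $Z_n$ tend to zero in probability. If the run reached time $\bar\tau/h$ inside the ball with $\mathcal E\le\delta$, then (1) would give $Q^n-Q^0\ge2p\bar\tau-o_{\Pr}(1)$. This event therefore has vanishing probability, as does $\{\mathcal E^n>\delta\}$. ∎

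### A.3 Proof of Sharpening

Write $\tau_t=\eta\rho t$ and $\kappa=\rho/\eta$. By Hoeffding's lemma, $\exp(\pm\vartheta Z_t-\vartheta^2\eta^2\bar\zeta^2t/2)$ is a supermartingale. Ville's inequality with $\vartheta=2\varepsilon\kappa/\bar\zeta^2$ gives, for either sign and any $\varepsilon>0$,
$$\Pr(\exists t:\ \pm Z_t\ge1+\varepsilon\tau_t)\le e^{-2\varepsilon\kappa/\bar\zeta^2}.\tag{9}$$

**Choice of Constants.** Take $\delta_0$ from Lemma 4 and put $q_0=R_0^2/K_u+2$. On the set $\{\mathcal E\le\delta_0,\ Q\ge-q_0\}$ we have $\|u\|^2\le C(1+\|V\|^2)$. Lemma 4 has two consequences on this set.

- We have $S\ge s_0$ for a constant $s_0>0$. To see this, treat $\|V\|\le1$ and $\|V\|>1$ separately.
- If $S<M$, then $\|V\|\le CM^L$, and so $\|z\|\le R$ for some $R=R(M)\ge R_0$.

Apply Theorem 1 with this $R$ and a horizon $\bar\tau$ chosen below. By (9), with probability at least $1-e^{-c\kappa}-o(1)$, the following all hold: $\mathcal E^n\le\delta$, the error in (1) is at most $1$, and $Z_t\ge-1-c_1s_0\tau_t/2$ for all $t$. We work on this event. The constants below do not depend on $M$, $R$, $\bar\tau$, $\delta$ or $\mathbf W$.

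**Growth of the Imbalance.** Let $I_t=\eta\rho\sum_{s<t}S^s$. We claim that
$$Q^t\ge-q_0+\tfrac12c_1I_t\qquad\text{for }t\le n\wedge T_M.\tag{10}$$
Suppose this holds before time $t$. Then $s_0\le S^s<M\le\gamma S_*$ for $s<t$, and in particular $I_t\ge s_0\tau_t$. By (1) and Lemma 5,
$$Q^t\ge Q^0-2+c_1I_t-\tfrac12c_1s_0\tau_t\ge-q_0+\tfrac12c_1I_t .$$
This proves (10) by induction.

**Obtaining the Final Bound.** Since $Q\le C\|V\|^2\le C'S^{2L}$ and $S\ge s_0$, (10) gives
$$S^t\ge c_2(1+I_t)^{1/(2L)}\qquad\text{for }t\le n\wedge T_M .$$
Put $Y_t=1+I_t$ and $\alpha=1-1/(2L)$. Then $Y_{t+1}\ge Y_t(1+c_2\eta\rho Y_t^{-\alpha})$. For small $\eta\rho$, the inequality $(1+s)^\alpha\ge1+\alpha s/2$ on $[0,1]$ yields
$$Y_{t+1}^\alpha\ge Y_t^\alpha+\tfrac12\alpha c_2\eta\rho .$$
Summing gives $Y_t^\alpha\ge\alpha c_2\tau_t/2$, and hence
$$S^t\ge c\,\tau_t^{1/(2L-1)}\qquad\text{for }t\le n\wedge T_M.\tag{11}$$

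The condition $\gamma S_*\ge1$ gives $h\le C\eta\rho$. So we can choose $\bar\tau$, depending on $M$, such that $t\ge\bar\tau/h$ implies $c\tau_t^{1/(2L-1)}\ge M$.

Suppose $n<T_M$. Then $\mathcal E^n\le\delta$, and $\|z_n\|\le R$ by the choice of $R$. So $n\ge\bar\tau/h$, and (11) gives $S^n\ge M$, a contradiction. Thus $T_M\le n$. If $T_M\ge1$, applying (11) at $T_M-1$ gives the bound on $T_M$. This proves Theorem 2. ∎

### A.4 Proof of Tightness

Fix $\delta\le\delta_0$ so small that $\mathcal E\le\delta$ implies $|f_i-1|\le0.01$ for all $i$. On this set,
$$S_i=\frac{Lf_i}{|u|},\qquad Q=\frac{L\operatorname{avg}_if_i^2}{\beta K_v}|u|^{-2L}-\frac{u^2}{K_u}.$$
These formulas give four facts.

- Sets on which $|Q|$ is bounded are bounded.
- $S\le C(1+Q_+)^{1/(2L)}$.
- If $Q\ge Q^0$, then $|u|\le C$, and so $D_v\le C\eta^2$.
- For large $Q$, each $S_i$ is within $5\%$ of $c_3Q^{1/(2L)}$, where $c_3=L(\beta K_v/L)^{1/(2L)}$.

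Define $Q^\dagger$ by $c_3(Q^\dagger)^{1/(2L)}=2.2S_*$, so that $Q^\dagger$ is a constant multiple of $\kappa^{2L}$. Let $\kappa$ be large. Then $Q\ge Q^\dagger$ implies $S_i\ge2.09S_*$ for all $i$. Also $Q\le2Q^\dagger$ implies $S\le3S_*$, because $1.05\cdot2^{1/4}\cdot2.2<3$. Lemma 5 now gives
$$\begin{aligned}&D\ge0&&\text{if }Q\le Q^0,\\&D\le C\eta\rho(1+Q_+)^{1/(2L)}&&\text{if }Q\ge Q^0,\\&D\le0&&\text{if }Q\ge Q^\dagger .\end{aligned}$$

Apply Theorem 1 with $\bar\tau=2\kappa^{4L}$ and a ball containing $\{\mathcal E\le\delta,\ |Q|\le2Q^\dagger\}$. Consider times with $\tau_t\le\kappa^{4L}$, for which $\eta^2t\le\kappa^{4L-1}$. By (9) and the maximal Azuma–Hoeffding inequality, with probability at least $1-4e^{-c\kappa}$,
$$Z_t^*:=\max_{s\le t}|Z_s|\le\min\{1+\tau_t,\ Q^\dagger/4\}$$
at all these times. Outside a further event of probability $o(1)$, we have $\mathcal E^n\le\delta$, and both the error in (1) and each increment $|\Delta Q|$ before time $n$ are at most $1/3$.

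Take such a time $t\le n$, and put $Y_t=1+\max_{s\le t}(Q^s)_+$. Apply (1) between the last crossing of the level $Q^0$ or $Q^\dagger$ and time $t$. The three drift bounds give
$$Q^0-1-2Z_t^*\ \le\ Q^t\ \le\ \min\big\{Q^\dagger,\ Q^0+C\tau_tY_t^{1/(2L)}\big\}+1+2Z_t^* .$$
Hence $|Q^t|\le2Q^\dagger$. So the run does not leave the ball during these times, and $S^t\le3S_*$. The same display gives $Y_t\le C(1+\tau_t)Y_t^{1/(2L)}$. Therefore
$$S^t\le CY_t^{1/(2L)}\le C'(1+\tau_t)^{1/(2L-1)},$$
which proves Theorem 3. ∎

### A.5 Proofs for the Ablation Study

**Proof of Proposition 1.** Use the stopping time $n$ with $R=\|z_0\|+1$, $\delta=\delta_0$ and $\bar\tau=1$. Since $\mathcal E^0=0$ and $h=\eta^2$, summing (2) gives
$$\mathbb E\sum_{t<n\wedge T}\|\nabla F(z_t)\|^2\le CT\eta .$$
By Cauchy–Schwarz,
$$\mathbb E\sum_{t<n\wedge T}\|\mathbb E_t\Delta z\|\le C(T\eta^{3/2}+T\eta^2)\to0 .$$
The martingale part of the displacement has variance $O(T\eta^2)\to0$. So the stopped process tends to $z_0$ uniformly in probability. This also shows that $\Pr(n\le T)\to0$. ∎

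**Perturbed Heads.** A head perturbation $\epsilon_v$ changes $g_v$ by $O(\rho)$. This is absorbed in Lemmas 1 and 2, in (8), and in the estimates of the quadratic terms and of $\mathbb E_tJ_t^2$. It also adds $\langle\operatorname{avg}(f\phi),\epsilon_v\rangle$ to $\langle v,g_v\rangle$. Given the inputs, this term is odd in the residuals. By the argument in Lemma 3, its mean is $\rho\,o_t$. So (1) is unchanged, and the proofs of Theorems 2 and 3 apply as written. ∎

**Proof of Proposition 2.** The vector field is continuous because $Y$ has a density. On the curve $vu^L=1$ we have $\dot v=0$ and $Y=1-s|Y-1|$, where $s$ is a uniform sign independent of $|Y-1|$. With $a=\rho/u$,
$$\dot u=-\frac{K_uL}{u}\Big(\mathbb E(1+sa)^{2L-1}-\mathbb E(1+sa)^{L-1}+\mathbb E|Y-1|\cdot\mathbb E\big[s(1+sa)^{L-1}\big]\Big).$$
By the binomial theorem, the difference of the first two terms is nonnegative and the last term is positive. So $\dot u<0$ everywhere on the curve. The solution therefore enters $\{vu^L<1\}$ and cannot return. In that region $v$ increases and $u$ is bounded above.

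Suppose $\inf u>0$. Then the solution stays in a compact subset of the quadrant, so it exists for all time, and $v$ converges. Since $\dot v$ is uniformly continuous, it tends to zero, and hence $vu^L\to1$. The solution thus converges to a point of the curve. That point must be an equilibrium, which contradicts $\dot u<0$.

So $\inf u=0$. The final assertion follows from $S=L\,(vu^L)/u$. ∎
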